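\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[algoruled,lined,noend,linesnumbered]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\mem}{mem}
\DeclareMathOperator{\Var}{Var}

\title{Noise Tolerance Parallelizes Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

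\begin{document}
\maketitle

\begin{abstract}
Known lower bounds show that Boosting a weak learner with advantage $\gamma$ takes about $\gamma^{-2}$ rounds unless the work per round is exponential.
They assume that the weak learner is only run on correctly labeled training points.
We determine the parallel complexity of Boosting without this assumption.
Suppose that the weak learner uses $m_0$ examples and keeps its advantage when an $\eta$ fraction of the labels is corrupted.
With $t$ calls per round, where $t$ ranges from polynomial to exponential, the optimal number of rounds is
\[
  \min\Bigl\{\frac1{\gamma^2},\ \frac{m_0}{\ln t},\ \Bigl(\frac{m_0}{\eta^2\ln t}\Bigr)^{1/3}\Bigr\}
\]
up to logarithmic factors.
In particular, every black-box weak learner that tolerates a constant noise rate can be boosted in $\tilde O(m_0^{1/3})$ rounds with polynomial work.
Our algorithm aggregates influence functions in place of weak hypotheses, and its last round of calls involves the test point.
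We prove that the cube root is unattainable with calls on training points alone.
\end{abstract}

\section{Introduction}

Boosting turns a learning algorithm that is barely better than guessing into one that is as accurate as desired.
AdaBoost \citep{FS97} and Gradient Boosting \citep{Fri01} do so by training the base learner many times, each time directing it toward the mistakes made so far.
Every training run waits for the previous one, so additional machines do not shorten the chain.

A line of work has asked whether this waiting can be avoided \citep{LS13,KL24,LWY24,CHL24}.
Its answer is that saving rounds requires exponentially many calls to the base learner in each round.
These lower bounds concern boosters that only run the base learner on correctly labeled training data.

This paper determines the parallel complexity of Boosting when that restriction is lifted.
The answer depends on how much label noise the base learner tolerates.
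If it tolerates none, the obstruction persists.
If it tolerates enough, a polynomial saving in rounds is possible with polynomial work, however the base learner operates internally.
We describe the model before stating the results.

\paragraph{Weak-to-Strong Learning.}
Let $c\colon\X\to\{-1,1\}$ be an unknown concept.
For a distribution $P$ over $\X\times\{-1,1\}$, write $\loss_P(h)=\Pr_{(x,y)\sim P}[h(x)\ne y]$.
Thus $\loss_P(c)$ is the noise rate of $P$.
For a distribution $\D$ over $\X$, write $\loss_\D(h)=\Pr_{x\sim\D}[h(x)\neq c(x)]$.

\begin{definition}\label{def:weak}
Let $0<\gamma<1/2$ and $0\le\eta<1/2$.
Let $\W$ be a randomized map from sequences of $m_0$ labeled examples to hypotheses $h\colon\X\to\{-1,1\}$.
We call $\W$ an \emph{$\eta$-tolerant $\gamma$-weak learner} for $c$ with sample size $m_0$ if every $P$ with $\loss_P(c)\le\eta$ satisfies
\[
  \Pr_{T\sim P^{m_0}}\bigl[\loss_P(\W(T))\le 1/2-\gamma\bigr]\ge 2/3 .
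\]
Nothing is promised for other distributions.
\end{definition}

The case $\eta=0$ is the classical weak learner of \citet{KV94} and \citet{Sch90}.
For $\eta>0$, this is the guarantee given by the weak agnostic learners of \citet{KMV08} and \citet{Fel10}; see also \citet{BLM01}.
A \emph{weak-to-strong learner}, or booster, receives a training set $S\sim\D^m$ labeled by $c$ and uses $\W$ as a black box to build a classifier with small loss under $\D$.
The training set is noise-free throughout this paper.
Any noise seen by $\W$ is introduced by the booster.

\paragraph{Parallel Weak-to-Strong Learning.}
Following \citet{KL24}, a booster has \emph{parallel complexity} $(p,t)$ if it calls $\W$ in $p$ rounds of at most $t$ calls each, where the calls of a round may depend on the answers from earlier rounds.
Evaluating the returned hypotheses, and the booster's own computation, do not count toward $p$.
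AdaBoost has $p=O(\gamma^{-2}\ln m)$.

The earlier results are stated in terms of the VC-dimension $d$ of the hypotheses returned by $\W$.
Improving on \citet{KL24} and \citet{LWY24}, \citet{CHL24} gave an algorithm that essentially achieves
\begin{equation}\label{eq:old}
  p\ln t=O\bigl(d\gamma^{-2}\ln m\bigr).
\end{equation}
They also showed that expected loss $m^{-0.01}$ requires $p\ln t=\Omega(d\gamma^{-2}\ln m)$, unless $p\ge\min\{e^{\Omega(d)},\Omega(\gamma^{-2}\ln m)\}$ or $t$ is doubly exponential in $d$.
The quantity $d\gamma^{-2}$ is the size of the samples that their algorithm passes to $\W$, so it corresponds to our $m_0$.

These lower bounds assume that every call consists of training points with their true labels.
Such an assumption has content, since $\W$ is a program that can be run on any input.
We allow a call to be any sequence of $m_0$ labeled examples.
In particular, a call may contain wrong labels, and it may contain the test point with a guessed label.
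Rounds made after seeing the test point count toward $p$.

\paragraph{Our Contributions.}
Our first result is an algorithm.
The second term of the minimum below is read as $+\infty$ when $\eta=0$.

\begin{theorem}\label{thm:upper}
Let $\W$ be an $\eta$-tolerant $\gamma$-weak learner for $c$ with sample size $m_0$.
Let $\D$ be any distribution, $m\ge2$, $0<\delta<1$ and $1\le R\le m_0$.
There is a booster with parallel complexity
\[
  p=O\Bigl(\ln m\cdot\min\Bigl\{\frac{m_0}{R},\ \Bigl(\frac{m_0}{\eta^2R}\Bigr)^{1/3}\ln^2\frac2\eta\Bigr\}\Bigr),
  \qquad
  t=e^{R}\cdot\poly\Bigl(m,m_0,\frac1\gamma,\frac1\delta\Bigr),
\]
whose output, with probability at least $1-\delta$ over $S\sim\D^m$ and all internal randomness, has loss at most
\[
  \poly(m_0/\gamma)\cdot\frac{\ln^3(m/\delta)}{m}
\]
under $\D$.
Only the last round depends on the test point.
\end{theorem}

Taking $R=1$ gives polynomial work and a number of rounds that depends on $\gamma$ only through $m_0$.
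Here are two consequences.
\begin{itemize}
\item If $\eta$ is a positive constant, then $O(m_0^{1/3}\ln m)$ rounds suffice.
For $m_0=O(d\gamma^{-2})$, this is $O(d^{1/3}\gamma^{-2/3}\ln m)$.
\item Let $\cH$ have VC-dimension $d$, and suppose that every distribution over $\X$ admits a member of $\cH$ with loss at most $1/2-\gamma$.
Any agnostic learner for $\cH$ with excess error $\gamma/4$ is then a $(\gamma/4)$-tolerant $(\gamma/2)$-weak learner.
This covers approximate empirical risk minimization with $m_0=O(d\gamma^{-2})$, which can therefore be boosted in $\tilde O(d^{1/3}\gamma^{-4/3})$ rounds.
\end{itemize}

Our second result shows that \emph{no} booster does substantially better.

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ such that the following holds.
Let $0<\gamma\le1/C$, $0\le\eta\le 1/C$ and $m\ge C$.
Consider any booster with parallel complexity $(p,t)$, and suppose that $R:=\ln(ptm)\le m_0/C$.
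If its expected loss is at most $m^{-0.01}$ for every concept, distribution and $\eta$-tolerant $\gamma$-weak learner with sample size $m_0$, then
\[
  p=\Omega\Bigl(\ln m\cdot\min\Bigl\{\frac1{\gamma^2},\ \frac{m_0}{R},\ \Bigl(\frac{m_0}{\eta^2R}\Bigr)^{1/3}\Bigr\}\Bigr).
\]
If the calls of the booster contain only training points, with arbitrary labels, then the third term can be removed from the minimum.
\end{theorem}

AdaBoost attains the first term.
Theorem~\ref{thm:upper} attains the other two once $m\ge\poly(m_0/\gamma)$ and $t\ge\poly(m)$.
The bounds differ by at most a factor $O(\ln^2(2/\eta))$, and only by a constant factor when $\eta$ is a constant or $\eta\le R/m_0$.
Below the round count of AdaBoost, the optimal tradeoff is therefore
\[
  \frac{p}{\ln m}\cdot\ln t=\Theta(m_0)\quad\text{for }\eta=0,
  \qquad
  \Bigl(\frac{p}{\ln m}\Bigr)^{3}\cdot\ln t=\Theta(m_0)\quad\text{for small constant }\eta>0 .
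\]
The first has the form of \eqref{eq:old}, and now holds against unrestricted boosters.
(Our hard weak learner memorizes part of its input, so Theorem~\ref{thm:lower} does not imply the earlier lower bounds in terms of $d$.)
The second is our main finding.

The speedup has two costs.
A prediction requires one round of calls to $\W$, and the last sentence of Theorem~\ref{thm:lower} shows that calls outside the training set cannot be avoided.
Also, our sample complexity is polynomial but larger than that of AdaBoost.
We do not know whether this is necessary.

\paragraph{Other Related Work.}
\citet{Fre95} proved that Boosting needs $\Omega(\gamma^{-2})$ calls in general.
\citet{AGHM21} and \citet{PT26} use fewer calls by restricting the base class and the concept class, respectively.
We restrict neither.
Randomly relabeling examples is an established tool in agnostic Boosting \citep{KK09,Fel10}.

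We obtain predictors from a test that distinguishes true labels from random ones.
This idea is the hybrid argument of \citet{Yao82}, which \citet{Vad17} and \citet{KoL18} used to derive learners from refutation algorithms.
Like the learner of \citet{DG24}, the resulting predictors invoke their subroutine on the test point.
The effect of a single example on a trained model is also studied in data attribution \citep{KoL17}.
A cube root, and the reuse of queries through importance weights, appear in parallel convex optimization \citep{BJLLS19}.
The function that we work with has no convexity, and our analysis is different.

\section{Upper Bound}\label{sec:upper}

The booster works in phases.
A phase is given a distribution $\mu$ over the training points $x_1,\dots,x_m$.
Let $\mathcal Z=[m]\times\{-1,1\}$, identify $(i,y)$ with the example $(x_i,y)$, and let $\pi(i,y)=\mu(i)/2$.
Thus $\pi$ is $\mu$ with uniformly random labels.
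We write $\ip ab=\E_\pi[ab]$ and $\|a\|^2=\ip aa$.
For functions of $x$ alone, these are expectations under $\mu$.
A positive function $\rho$ on $\mathcal Z$ defines the distribution $P_\rho=\rho\pi/Z_\rho$, where $Z_\rho=\E_\pi[\rho]$.

We use the weak learner through a validation test.
Let $M=m_0+\lceil6/\gamma^2\rceil$.
Given a sequence $\omega$ of $M$ examples and a random seed for $\W$, train $\W$ on the first $m_0$ examples.
Set $\val(\omega)=1$ if the result errs on at most a $(1-\gamma)/2$ fraction of the remaining examples, and $\val(\omega)=0$ otherwise.
Let $\Phi(P)=\E[\val(\omega)]$ for $\omega\sim P^M$.
By Hoeffding's inequality, the validation error deviates from its mean by $\gamma/2$ in a given direction with probability at most $e^{-3}<1/20$.
Hence
\begin{equation}\label{eq:gap}
  \Phi(\pi)\le 1/20,
  \qquad\text{while}\qquad
  \Phi(P)>1/2\quad\text{whenever }\loss_P(c)\le\eta .
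\end{equation}

Let $\omega^{j\gets z}$ be $\omega$ with its $j$th entry replaced by $z$.
A \emph{probe from $P$} draws $\omega\sim P^M$ and a seed, and yields the function
\[
  z\longmapsto\sum_{j=1}^M\bigl(\val(\omega^{j\gets z})-\val(\omega)\bigr)\in[-M,M]
\]
on $\X\times\{-1,1\}$.
Evaluating it at one $z$ takes $m_0+1$ parallel calls to $\W$.
Its expectation $g_P$ is the \emph{influence function} at $P$.

Algorithm~\ref{alg:main} describes one phase in sequential form.
There, $\clip$ truncates to $[-1,1]$, and $N_0$ is a polynomial fixed in Appendix~\ref{app:phase}.
A point $x$ is \emph{active} if $|v(x,1)|$, $|v(x,-1)|$ and $|f(x)|$ are all at most $1/2$, and \emph{frozen} otherwise.
No value at a frozen point is ever updated, so it remains frozen.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{One phase of Boosting with influence functions}\label{alg:main}
\KwIn{Training set $S$, distribution $\mu$, weak learner $\W$, parameter $1\le R\le\eta m_0$}
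\KwOut{Function $f\colon\X\to[-1,1]$}
$L\gets\ln(8/\eta)$,\quad $\lambda\gets1/(100L)$,\quad $\eps\gets\lambda/(200M^2)$\;
$K\gets\lceil(\eta m_0/R)^{1/3}\rceil$,\quad $G\gets128\sqrt{K/\eta}$\;
$\rho\gets1$,\quad $v\gets0$,\quad $f\gets0$ (constant functions),\quad $\sigma\gets1$\;
\While{$\ip cf<\eta/128$}{
  $\hat g\gets$ average of $N_0$ independent probes from $P_\rho$\;
  $\Gamma(x,y)\gets\sigma\hat g(x,y)$ and $w(x,y)\gets y\,\dfrac{1+v(x,y)}{1+yf(x)}$ for active $x$, and both $0$ for frozen $x$\;
  $h(x)\gets\frac12\sum_{y=\pm1}w(x,y)\Gamma(x,y)$,\quad $u(x,y)\gets(c(x)-f(x))\,w(x,y)$\;
  \uIf{$\|\Gamma\|>G$}{
    \textbf{descend:}\quad $\rho\gets\rho-\eps\sigma\Gamma$,\quad $v\gets v-\eps\Gamma$\;
  }\uElseIf{$\ip{c-f}{h}<\lambda$}{
    \textbf{clean:}\quad $\rho\gets\rho+\eps\sigma u$,\quad then $\sigma\gets(1-\eps)\sigma$\;
  }\Else{
    \textbf{learn:}\quad $f\gets\clip\bigl(f+\frac{\lambda}{9G^2}h\bigr)$\;
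  }
}
\Return $f$\;
\end{algorithm}

The functions $\rho$ and $u$ involve $c$ and are only needed on the training set.
The functions $v,f,\Gamma,w,h$ are defined everywhere.
Their values at $x$ are determined by the sequence of step types and by the values of the probes at $(x,1)$ and $(x,-1)$.
They can thus be computed without knowing $c(x)$.

Call $f\colon\X\to[-1,1]$ \emph{$\kappa$-good} for $\mu$ if $\|c-f\|\le1$ and $\ip cf\ge\kappa$.
We fix in advance a list of independent seeds for $\W$, independent of $S$.
An \emph{$N$-bit description} of a function is a string of at most $N$ bits that names at most $N$ indices in $[m]$, and from which a fixed rule recovers the function given $\W$, the seeds and the named training points.
The following intermediate result states what a phase achieves.

\begin{theorem}\label{thm:phase}
In the setting of Theorem~\ref{thm:upper}, for every $S$ and $\mu$, a $\kappa$-good function $f$ can be found with probability at least $1-\delta$ using
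\begin{enumerate}
\item[(a)] one round, for $\kappa=R/(8m_0)$;
\item[(b)] $O\bigl((\eta m_0/R)^{1/3}\ln^2(2/\eta)\bigr)$ rounds, for $\kappa=\eta/128$, provided that $\eta\ge R/m_0$.
\end{enumerate}
Each round has $e^R\poly(m,m_0,1/\gamma,1/\delta)$ calls.
The function $f$ has a description of $\poly(m_0/\gamma)\ln^2(m/\delta)$ bits, and it can be evaluated at any point with one such round.
\end{theorem}

A $\kappa$-good function reduces the exponential loss by a factor $1-\kappa/8$, so $O(\kappa^{-1}\ln m)$ phases fit the training set.
Theorem~\ref{thm:upper} then follows, in Appendix~\ref{app:upper}, from the sample compression bound.

\begin{theorem}[\citealp{LW86}]\label{thm:compress}
Fix $N\ge1$ and a recovery rule.
With probability at least $1-\delta$ over $S\sim\D^m$, every classifier that has an $N$-bit description and agrees with $c$ on $S$ has loss $O((N+\ln(1/\delta))/m)$ under $\D$.
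\end{theorem}

We now explain why Theorem~\ref{thm:phase} holds.
One tool converts sequential calls into parallel ones: calls made in advance on a distribution $Q$ can stand in for later calls on any nearby distribution.
This is the principle behind the bagging step of \citet{LWY24} and \citet{CHL24}.
We use it in the form of rejection sampling, with $\chi^2(P\|Q)=\Var_Q(P/Q)$.

\begin{lemma}\label{lem:reject}
Let $0<\zeta<1$ and $b=2e^R/\zeta$.
Consider a batch of $\lceil2b\ln(2/\zeta)\rceil$ independent draws from $Q^{m_0}$.
Let $P\ll Q$ be chosen independently of the batch, with $\chi^2(P\|Q)\le R/m_0$.
Then one can select a member of the batch whose law is within total variation distance $\zeta$ of $P^{m_0}$.
\end{lemma}

\begin{proof}
Let $\Lambda=P^{m_0}/Q^{m_0}$.
Then $\E_{P^{m_0}}[\Lambda]=(1+\chi^2(P\|Q))^{m_0}\le e^R$.
By Markov's inequality, the measure $\nu=\min\{P^{m_0},bQ^{m_0}\}$ has mass at least $1-\zeta/2$.
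Accept each draw with probability $\min\{1,\Lambda/b\}$, and select the first accepted draw, or any draw if none is accepted.
Each draw is accepted with probability at least $1/(2b)$, so none is accepted with probability at most $\zeta/2$.
An accepted draw follows the normalization of $\nu$.
This law and $P^{m_0}$ both dominate $\nu$, so they are within distance $\zeta/2$.
\end{proof}

Part (a) of Theorem~\ref{thm:phase} follows by applying Lemma~\ref{lem:reject} to ordinary reweighting, and is a variant of the upper bound of \citet{CHL24}.
Part (b) is the new step.

Algorithm~\ref{alg:main} starts from random labels, and its cleaning steps gradually replace them by true ones.
By \eqref{eq:gap}, $\Phi$ must rise along the way.
Up to normalization and estimation error, the rate at which it rises is
\begin{equation}\label{eq:slope}
  \ip u\Gamma=\ip{c-f}{h}.
\end{equation}
A rise in $\Phi$ therefore gives a function $h$ that correlates with the residual $c-f$.
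However, $h$ is of little use if its norm is large.
This leads to three cases.
If $\|\Gamma\|$ is large, a short move against $\Gamma$ lowers $\Phi$ considerably.
If $\|\Gamma\|$ and the rate \eqref{eq:slope} are both small, we can clean while barely raising $\Phi$.
If $\|\Gamma\|$ is small and the rate is not, then $h$ improves $f$ substantially.

Since $\Phi$ stays low, the cleaning can never finish, and the phase must end through learning steps.
Noise tolerance enters here.
Frozen points keep their wrong labels, but their total weight is so small that $\W$ must cope with them.
Define the \emph{length} of a descent step as $\eps\|\Gamma\|$.

\begin{lemma}\label{lem:steps}
Suppose that $|\hat g-g_{P_\rho}|\le\lambda/5$ on $\mathcal Z$ in every iteration.
Then Algorithm~\ref{alg:main} returns an $(\eta/128)$-good function.
It makes at most $1+\eta G^2/\lambda^2=O(KL^2)$ learning steps, at most $2L/\eps$ cleaning steps, and descent steps of total length at most $2/G$.
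\end{lemma}

There are many cleaning steps, but they are predictable: their direction $u$ is almost constant between learning steps.
One round can therefore prepare calls along an entire stretch of cleaning.
By Lemma~\ref{lem:reject}, these calls also cover deviations of size about $\sqrt{R/m_0}$ from that stretch.
Ignoring logarithms, we need $\eta G^2$ rounds for learning and $G^{-1}\sqrt{m_0/R}$ rounds for descent.
Our choice of $G$ makes both about $(\eta m_0/R)^{1/3}$.

To make this precise, split the iterations into \emph{epochs}.
An epoch ends as soon as it contains a learning step, or $J=\lceil1/(4K\eps)\rceil$ cleaning steps, or descent steps of total length more than $1/(GK)$.
Let $\rho^*_j$ be the density that would result from applying $j$ cleaning steps, and nothing else, to the state at the start of the epoch.

\begin{lemma}\label{lem:epochs}
As long as the three bounds of Lemma~\ref{lem:steps} hold, there are $O(KL^2)$ epochs.
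Moreover, at the start of an iteration preceded by $j$ cleaning steps in its epoch,
$\chi^2(P_\rho\|P_{\rho^*_j})\le R/m_0$.
\end{lemma}

Each epoch thus costs one round.
The proofs of the two lemmas are in Appendix~\ref{app:proofs}.

\section{Overview of the Lower Bound}

We sketch the proof of Theorem~\ref{thm:lower}, which is given in Appendix~\ref{app:lower}.

As in \citet{LWY24} and \citet{CHL24}, the concept is random, and the weak learner holds a list $h_1,\dots,h_p$ of independent noisy copies of it, each with correlation $\beta$.
It returns the first copy that performs well on its input.
With correct labels, a copy unknown to the booster nearly always performs well.
Each round then exposes only one new copy, and reaching loss $m^{-0.01}$ takes $\Omega(\beta^{-2}\ln m)$ rounds.

A booster that flips labels defeats this construction.
It can add just enough noise that each copy passes with probability about $1/p$, and so collect the whole list in one round.
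The weak learner cannot simply reject all noisy inputs, because its decision would then reveal the label of the test point.

We use two defenses.
First, the thresholds for passing increase along the list, in the spirit of \citet{KUW88} and \citet{Nem94}.
If consecutive thresholds differ by more than the sampling error $\sqrt{R/m_0}$, then an input that fails one unknown copy also fails the later ones.
The thresholds must stay below $\beta$, so this protects about $K=\beta\sqrt{m_0/R}$ copies.

Second, after every $K$ copies the weak learner audits the labels on a random subset of the domain of density $q$.
It gives up if it finds many errors, and otherwise resets the threshold.
Tolerance allows it to give up only after seeing about $\eta m_0$ errors, which forces $q\gtrsim\eta$.
A reliable audit also needs $q\gtrsim R/m_0$.
Each audit leaks a $q$ fraction of the labels, while $K$ copies leak about $K\beta^2$ bits per label.
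Setting $K\beta^2=q$ gives $\beta^{-2}\approx(m_0/(q^2R))^{1/3}$.
Together with the requirement $\beta\gtrsim\gamma$, this yields the three terms of Theorem~\ref{thm:lower}.

\section{Conclusion}

We have determined, up to a factor $O(\ln^2(2/\eta))$, how many rounds an unrestricted booster needs as a function of the work per round and of the advantage, sample size and noise tolerance of the weak learner.
With constant tolerance, the cube root of the sample size suffices at polynomial work.

The main remaining question is whether the same number of rounds is compatible with the sample complexity of AdaBoost.
It would also be interesting to find the smallest number of calls needed at prediction time, and the corresponding tradeoff when the training set is itself noisy.

\appendix

\section{Auxiliary Results}

We collect five elementary facts.
The first three use the notation of Section~\ref{sec:upper}.

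\begin{claim}\label{cl:square}
Let $f\colon\X\to[-1,1]$ and $\kappa,a,b>0$.
\begin{enumerate}
\item[(i)] If $\|c-f\|\le1$, then $\|f\|^2\le2\ip cf$.
\item[(ii)] If $f$ is $\kappa$-good, then $\E_\mu[e^{-cf/4}]\le1-\kappa/8$.
\item[(iii)] Start from $f=0$. While $\ip cf<\kappa$, replace $f$ by $\clip(f+ab^{-2}h)$ for some $h$ with $\ip{c-f}h\ge a$ and $\|h\|\le b$.
Then $\|c-f\|\le1$ throughout, and there are at most $1+2\kappa b^2/a^2$ replacements.
\end{enumerate}
\end{claim}

\begin{proof}
Part (i) follows from $1-\|c-f\|^2=2\ip cf-\|f\|^2$.
For (ii), the inequality $e^{-s}\le1-s+s^2$ for $|s|\le1$ and part (i) give
$\E_\mu[e^{-cf/4}]\le1-\ip cf/4+\|f\|^2/16\le1-\ip cf/8$.
For (iii), clipping does not increase the distance to $c$.
Each replacement thus lowers $\|c-f\|^2$ by at least $2a^2/b^2-a^2/b^2$.
Before the last replacement, $1-\|c-f\|^2\le2\ip cf<2\kappa$.
\end{proof}

\begin{claim}\label{cl:chi}
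For positive $\rho,\rho'$, we have
$\chi^2(P_\rho\|P_{\rho'})\le(Z_{\rho'}/Z_\rho^2)\,\E_\pi[(\rho-\rho')^2/\rho']$.
\end{claim}

\begin{proof}
The left side equals $(Z_{\rho'}/Z_\rho)^2\Var_{P_{\rho'}}(\rho/\rho')$.
The variance is at most $\E_{P_{\rho'}}[(\rho/\rho'-1)^2]=\E_\pi[(\rho-\rho')^2/\rho']/Z_{\rho'}$.
\end{proof}

\begin{claim}\label{cl:taylor}
If $\rho$ and $\rho'=\rho+\Delta$ are positive and $Z_{\rho'}\ge1/4$, then
\[
  \Phi(P_{\rho'})-\Phi(P_\rho)\le\frac{\ip\Delta{g_{P_\rho}}+8M^2\|\Delta\|^2}{Z_{\rho'}} .
\]
\end{claim}

\begin{proof}
Write $P=P_\rho$, $P'=P_{\rho'}$ and $\phi(s)=\Phi(P+s(P'-P))$ for $s\in[0,1]$.
Differentiating the $M$-fold product measure gives
\[
  \phi'(0)=\E_{P'}[g_P]-\E_P[g_P],\qquad |\phi''(s)|\le M^2\|P'-P\|_1^2 .
\]
Since $\E_P[g_P]=0$, we have $\ip\rho{g_P}=0$, and so $\phi'(0)=\ip\Delta{g_P}/Z_{\rho'}$.
Also,
\[
  \|P'-P\|_1\le\frac{\E_\pi|\Delta|+|Z_{\rho'}-Z_\rho|}{Z_{\rho'}}\le\frac{2\|\Delta\|}{Z_{\rho'}} .
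\]
By Taylor's theorem, $\phi(1)-\phi(0)-\phi'(0)\le2M^2\|\Delta\|^2/Z_{\rho'}^2\le8M^2\|\Delta\|^2/Z_{\rho'}$.
\end{proof}

\begin{claim}\label{cl:tail}
If $Y=\sum_iY_i$ for independent nonnegative $Y_i$, and $a>0$, then
$\Pr[Y\le\E Y-a]\le\exp(-a^2/(2\sum_i\E Y_i^2))$.
\end{claim}

\begin{proof}
For $s\ge0$, we have $\E e^{-sY_i}\le\exp(-s\E Y_i+s^2\E Y_i^2/2)$.
Apply Markov's inequality to $e^{-sY}$ with $s=a/\sum_i\E Y_i^2$.
\end{proof}

\begin{claim}\label{cl:coin}
Let $b$ be a uniform sign.
Any guess of $b$ from $p$ signs that, given $b$, are independent with mean $\beta b$ is wrong with probability at least $(1-\beta^2)^p/4$.
\end{claim}

\begin{proof}
Let $Q_+,Q_-$ be the two conditional laws.
The error is at least $\frac12\sum\min\{Q_+,Q_-\}$.
By Cauchy--Schwarz,
$(1-\beta^2)^p=(\sum\sqrt{Q_+Q_-})^2\le\sum\min\{Q_+,Q_-\}\cdot\sum\max\{Q_+,Q_-\}$,
and the last sum is at most $2$.
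\end{proof}

\section{Detailed Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:steps}}

\emph{The shape of $\rho$.}
This paragraph does not use the accuracy of $\hat g$.
Write $c_i=c(x_i)$.
At an active training point, the definition of $u$ gives
\begin{equation}\label{eq:u}
  u(x_i,y)=\bigl(1+v(x_i,y)\bigr)\Bigl(\frac{2\cdot\mathbf 1\{y=c_i\}}{1+c_if(x_i)}-1\Bigr).
\end{equation}
The second factor has absolute value at most $3$, so $|u|\le9/2$.
Let $\sigma_i$ be the current value of $\sigma$ if $x_i$ is active, and its value at the time $x_i$ froze otherwise.
At all times,
\begin{equation}\label{eq:shape}
  \rho(i,y)=\sigma_i\bigl(1+v(x_i,y)\bigr)+2(1-\sigma_i)\,b_i\,\mathbf 1\{y=c_i\}
  \qquad\text{for some }b_i\in[1/3,3].
\end{equation}
This holds initially, and descent and learning steps preserve it.
By \eqref{eq:u}, a cleaning step at an active point multiplies the first term by $1-\eps$.
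It also adds $2\eps\sigma(1+v(x_i,c_i))/(1+c_if(x_i))$ at the true label.
The ratio in this expression lies in $[1/3,3]$, and $1-\sigma$ grows by $\eps\sigma$, so \eqref{eq:shape} is preserved.

A descent step changes $v$ by at most $\eps M\le1/4$, and only at active points.
Hence $|v|\le3/4$ always.
By \eqref{eq:shape}, $\rho$ is positive and
\begin{equation}\label{eq:Z}
  1/4\le Z_\rho\le3,
  \qquad
  \loss_{P_\rho}(c)\le4\bigl(\sigma+\mu(\text{frozen})\bigr).
\end{equation}

\emph{Learning steps.}
Since $|w|\le3$, a learning step has $\|h\|\le3\|\Gamma\|\le3G$.
Apply Claim~\ref{cl:square}(iii) with $a=\lambda$, $b=3G$ and $\kappa=\eta/128$.
It shows that $\|c-f\|\le1$ throughout and that there are at most $1+\eta G^2/\lambda^2$ learning steps.
These steps do not change $\rho$.

\emph{The change in $\Phi$.}
Write $g=g_{P_\rho}$.
A cleaning step adds $\Delta=\eps\sigma u$ to $\rho$.
By \eqref{eq:slope} and the accuracy of $\hat g$,
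\[
  \ip\Delta g\le\eps\Bigl(\ip u\Gamma+\frac92\cdot\frac\lambda5\Bigr)\le2\eps\lambda,
  \qquad
  8M^2\|\Delta\|^2\le162M^2\eps^2\le\eps\lambda .
\]
By Claim~\ref{cl:taylor} and \eqref{eq:Z}, this step raises $\Phi$ by at most $12\eps\lambda$.
A descent step adds $\Delta=-\eps\sigma\Gamma$, where $\|\Gamma\|>G\ge\lambda$.
Hence
\[
  \ip\Delta g\le-\eps\|\Gamma\|^2+\frac{\eps\lambda}5\|\Gamma\|\le-\frac34\eps\|\Gamma\|^2,
  \qquad
  8M^2\|\Delta\|^2\le\frac14\eps\|\Gamma\|^2 .
\]
This step lowers $\Phi$ by at least $\eps\|\Gamma\|^2/6$, which is at least $G/6$ times its length.

\emph{The cleaning never finishes.}
Consider the execution up to and including the first step after which $\sigma\le\eta/8$, or the whole execution if there is no such step.
It contains at most $\lceil L/\eps\rceil\le2L/\eps$ cleaning steps.
Together they raise $\Phi$ by at most $24L\lambda=0.24$.
By \eqref{eq:gap}, $\Phi\le0.29$ throughout.
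As $\Phi\ge0$, the descent steps have total length at most $6\cdot0.29/G\le2/G$.
Thus $\|v\|\le2/G$.
A point with $\max_y|v(x,y)|>1/2$ contributes at least $1/8$ of its weight to $\|v\|^2$, so
\begin{equation}\label{eq:frozen}
  \mu\Bigl(\max_y|v(x,y)|>1/2\Bigr)\le32/G^2\le\eta/16 .
\end{equation}

Suppose that some step makes $\sigma\le\eta/8$.
It is a cleaning step, so it leaves $f$ unchanged, and $\ip cf<\eta/128$ still holds after it.
Claim~\ref{cl:square}(i) gives $\mu(|f|>1/2)\le4\|f\|^2\le\eta/16$.
With \eqref{eq:frozen}, the frozen points have weight at most $\eta/8$.
By \eqref{eq:Z}, $\loss_{P_\rho}(c)\le\eta$.
Then \eqref{eq:gap} gives $\Phi>1/2$, a contradiction.

The bounds on cleaning and descent therefore hold for the whole execution.
Every descent step has length more than $\eps G$, so there are at most $2/(\eps G^2)$ of them.
The loop thus terminates, at which point $f$ is $(\eta/128)$-good.\qed

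\subsection{Proof of Lemma~\ref{lem:epochs}}

At most $O(KL^2)$ epochs end with a learning step.
At most $(2L/\eps)/J\le8KL$ end because of cleaning, and at most $(2/G)\cdot GK=2K$ end because of descent.

Fix an epoch, and use the subscript $0$ for values at its start.
Let $r=1/(GK)$.
Consider the start of an iteration preceded by $j$ cleaning steps in the epoch.
So far, the epoch has had no learning step, its descent steps have total length at most $r$, and $\eps j\le\eps(J-1)\le1/(4K)$.
The process that defines $\rho^*_j$ uses the direction $u_0$ in each step, with the same values of $\sigma$ as the actual cleaning steps.
Indexing the steps so far by $s$,
\begin{equation}\label{eq:dev}
  \rho-\rho^*_j=-\sum_{s\text{ descends}}\eps\sigma_s\Gamma_s+\sum_{s\text{ cleans}}\eps\sigma_s(u_s-u_0).
\end{equation}

The first sum has norm at most $\sigma_0r$.
For the second, recall that $f$ has not changed during the epoch.
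By \eqref{eq:u}, $|u_s-u_0|\le3|v_s-v_0|$ at points that are still active.
At points that froze during the epoch, $|u_s-u_0|\le9/2$.
These froze because of $v$, so they have weight at most $32/G^2$, as in \eqref{eq:frozen}.
At the remaining points, $u_s=u_0=0$.
Hence
\[
  \|u_s-u_0\|\le3r+\frac92\cdot\frac{\sqrt{32}}G\le\frac{29}G,
  \qquad\text{and so}\qquad
  \|\rho-\rho^*_j\|\le\sigma_0r+\frac{\sigma_0}{4K}\cdot\frac{29}G\le9\sigma_0r .
\]

The difference \eqref{eq:dev} vanishes at points that were frozen at the start of the epoch.
At all other points, \eqref{eq:shape} gives $\rho^*_j\ge\sigma_0(1-\eps)^j/2\ge3\sigma_0/8$.
The bounds $1/4\le Z\le3$ apply to both $\rho$ and $\rho^*_j$.
Since $\sigma_0\le1$, Claim~\ref{cl:chi} yields
\[
  \chi^2(P_\rho\|P_{\rho^*_j})
  \le48\cdot\frac8{3\sigma_0}\cdot81\sigma_0^2r^2
  \le128^2r^2=\frac\eta{K^3}\le\frac R{m_0}.\qed
\]

\subsection{Proof of Theorem~\ref{thm:phase}}\label{app:phase}

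\emph{Part (a).}
We first give a sequential procedure.
Start from $f=0$.
While $\ip cf<\kappa=R/(8m_0)$, let $D=(1-cf)\mu/Z$, where $Z=1-\ip cf$.
Run $\W$ on $O(\ln(2/(\gamma\delta)))$ independent, correctly labeled samples from $D^{m_0}$.
Pick a returned $h$ with $\loss_D(h)\le1/2-\gamma$ and set $f\gets\clip(f+\gamma h)$.
If there is no such $h$, abort.

As long as $\|c-f\|\le1$, Claim~\ref{cl:square}(i) gives $0\le\|f\|^2\le2\ip cf<2\kappa$, and hence $Z\ge7/8$.
It follows that $\ip{c-f}h=Z\,\E_D[ch]\ge2\gamma Z\ge\gamma$.
Claim~\ref{cl:square}(iii), with $a=\gamma$ and $b=1$, shows that $\|c-f\|\le1$ is maintained and that there are at most $1+2\kappa/\gamma^2$ updates.
By a union bound, the procedure returns a $\kappa$-good function with probability at least $1-\delta/2$.

Every distribution used satisfies
\[
  \chi^2(D\|\mu)=\Var_\mu(cf)/Z^2\le2\kappa\cdot(8/7)^2\le R/m_0 .
\]
Let $N_1$ bound the number of calls of the procedure, and let $\zeta=\delta/(2N_1)$.
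In a single round, run $\W$ on all members of $N_1$ independent batches as in Lemma~\ref{lem:reject}, with $Q=\mu$ and a fresh seed for each batch.
Answer the $k$th call of the procedure from the $k$th batch.
That batch is independent of everything used before it.
The simulation can thus be coupled with the sequential procedure so that they agree with probability at least $1-\delta/2$.

\emph{Part (b).}
Abort Algorithm~\ref{alg:main} as soon as it violates one of the three bounds of Lemma~\ref{lem:steps}.
Since $\eta\ge1/m_0$, it then runs for at most $N_2=\poly(m_0/\gamma)$ iterations.
Set
\[
  N_0=\bigl\lceil50M^2\lambda^{-2}\ln(8mN_2/\delta)\bigr\rceil .
\]
Probes take values in $[-M,M]$.
Apply Hoeffding's inequality and a union bound over the iterations and the $2m$ elements of $\mathcal Z$.
With probability at least $1-\delta/2$, every estimate has the accuracy required by Lemma~\ref{lem:steps}.
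In that case there is no abort, and the output is $(\eta/128)$-good.

We simulate each epoch with one round.
At its start, the densities $\rho^*_0,\dots,\rho^*_{J-1}$ are known.
For each $j<J$ and $k\le N_0N_2$, draw an independent batch as in Lemma~\ref{lem:reject}, with $Q=P_{\rho^*_j}$, $\zeta=\delta/(2N_0N_2)$ and a fresh seed.
For each member $T$ of each batch, call $\W$ on $T$, and on $T^{i\gets z}$ for all $i\in[m_0]$ and $z\in\mathcal Z$.
This is $e^R\poly(m,m_0,1/\gamma,1/\delta)$ calls.

Suppose that the $k$th probe of the epoch is requested after $j$ cleaning steps.
Select its first $m_0$ entries from batch $(j,k)$, which has not been used before.
Lemma~\ref{lem:epochs} shows that Lemma~\ref{lem:reject} applies.
Draw the validation entries directly from $P_\rho$.
Every hypothesis needed to evaluate this probe on $\mathcal Z$ has already been computed.
There are at most $N_0N_2$ probes in the entire phase, so the simulation agrees with Algorithm~\ref{alg:main} with probability at least $1-\delta/2$.
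It uses $O(KL^2)$ rounds.
Finally, $K\le2(\eta m_0/R)^{1/3}$ and $L=O(\ln(2/\eta))$.

\emph{Description and evaluation.}
In part (a), list the sample and the position of the seed for each hypothesis used in an update.
In part (b), list the type of each step and, for each probe, its $M$ indices, its $M$ labels and the position of its seed.
An index takes $O(\ln m)$ bits, and a position takes $O(\ln(m\,m_0/(\gamma\delta)))$ bits.
The total is $\poly(m_0/\gamma)\ln^2(m/\delta)$ bits.

In part (a), this list clearly determines $f$.
In part (b), it determines every probe at $(x,1)$ and $(x,-1)$, for any $x\in\X$, through one round of calls to $\W$.
The step types determine $\sigma$ in every iteration, and all remaining coefficients are fixed parameters.
We can therefore replay the updates of $v(x,\pm1)$ and $f(x)$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Use part (b) of Theorem~\ref{thm:phase} if its proviso holds and it gives the smaller term in Theorem~\ref{thm:upper}, and use part (a) otherwise.
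This attains the minimum, because $m_0/R\le(m_0/(\eta^2R))^{1/3}$ when $\eta<R/m_0$.
In both cases, $\kappa\ge1/(128m_0)$.

Start from $F=0$ and run $N_3=\lceil8\kappa^{-1}\ln m\rceil$ phases, each with its own list of seeds and with failure probability $\delta/(2N_3)$.
In each phase, take $\mu(i)$ proportional to $e^{-c(x_i)F(x_i)}$, obtain $f$, and set $F\gets F+f/4$.
Output $\sign(F)$.

If all phases succeed, Claim~\ref{cl:square}(ii) gives
\[
  \sum_{i=1}^me^{-c(x_i)F(x_i)}\le m(1-\kappa/8)^{N_3}<1 .
\]
Hence $\sign(F)$ agrees with $c$ on $S$.
Concatenating the descriptions from all phases gives a description of $\sign(F)$ with $\poly(m_0/\gamma)\ln^3(m/\delta)$ bits.
Condition on the seeds and apply Theorem~\ref{thm:compress} with failure probability $\delta/2$.
This proves the bound on the loss.

The number of training rounds is $N_3$ times the number per phase.
This is $O(m_0R^{-1}\ln m)$ for part (a), and $O(\eta^{-1}(\eta m_0/R)^{1/3}\ln^2(2/\eta)\ln m)$ for part (b).
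One more round evaluates the functions of all phases at the test point.\qed

\section{Lower Bound}\label{app:lower}

This appendix proves Theorem~\ref{thm:lower}.
Its notation is independent of Section~\ref{sec:upper}.
Let $n=\lfloor m_0/2\rfloor$, $R=\ln(ptm)$ and $C_1=24000$, and set
\[
  q=\max\Bigl\{400\eta,\ \frac{C_1R}n\Bigr\},
  \qquad
  K=\Bigl\lfloor\Bigl(\frac{qn}{C_1R}\Bigr)^{1/3}\Bigr\rfloor\ge1,
  \qquad
  \beta=\max\bigl\{\sqrt{q/K},\ 16\gamma\bigr\}.
\]
If the constant $C$ in Theorem~\ref{thm:lower} is large enough, then $q\le1/25$ and
\begin{equation}\label{eq:params}
  400\eta\le q,\qquad \eta\le\frac1{1600},\qquad qn\ge C_1R,\qquad \beta^2n\ge C_1RK^2,\qquad 16\gamma\le\beta\le\frac15 .
\end{equation}

\paragraph{The Hard Instance.}
Let $\X=[2m]$, let $\D$ be uniform on $\X$, and let $c$ be uniformly random.
There are $p+1$ \emph{levels}, which are independent given $c$.
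\begin{itemize}
\item For $\ell\le p$, level $\ell$ has a hypothesis $h_\ell$ whose values are independent given $c$, with mean $\beta c(x)$ at $x$.
Its threshold is $\theta_\ell=1/4+j_\ell/(4K)$, where $j_\ell=(\ell-1)\bmod K$.
\item Level $p+1$ has $h_{p+1}=c$ and $\theta_{p+1}=-\infty$.
\item Level $p+1$ and the levels with $j_\ell=0$ are \emph{checkpoints}.
A checkpoint also has a set $A_\ell\subseteq\X$, which contains each point independently with probability $q$, independently of everything else.
\end{itemize}

Given an input $T$, let $T_1$ be its first $n$ examples and $T_2$ the next $n$.
Let $B$ be the set of points that occur in $T_1$.
For $x\in B$, let $\mem(x)$ be the label of its first occurrence.
Let $U$ consist of the examples of $T_2$ whose point is outside $B$, and let $n_x$ be the number of occurrences of $x$ in $U$.
Call $T$ \emph{spread} if $|U|\ge0.9n$ and $\sum_xn_x^2\le40n$.
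Define
\[
  s_\ell=\frac1{\beta n}\sum_{(x,y)\in U}y\,h_\ell(x).
\]
An example is \emph{mislabeled} if $y\ne c(x)$.
The weak learner is Algorithm~\ref{alg:weak}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{The weak learner $\W$ on input $T$}\label{alg:weak}
$h\gets$ the constant function $1$\;
\If{$T$ is spread}{
  \For{$\ell\gets1$ \KwTo $p+1$}{
    \lIf{$\ell$ is a checkpoint and $U$ has at least $qn/10$ mislabeled examples with $x\in A_\ell$}{leave the loop}
    \lIf{$s_\ell\ge\theta_\ell$}{set $h\gets h_\ell$ and leave the loop}
  }
}
Choose $b_1\in\{-1,1\}$ so that $\sum_{(x,y)\in T_2,\,x\in B}y\,b_1\mem(x)\ge0$, preferring $1$\;
Choose $b_2\in\{-1,1\}$ so that $\sum_{(x,y)\in U}y\,b_2h(x)\ge0$, preferring $1$\;
\Return the hypothesis equal to $b_1\mem$ on $B$ and to $b_2h$ outside $B$\;
\end{algorithm}

The next two lemmas use no property of the parameters other than \eqref{eq:params}.

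\begin{lemma}\label{lem:valid}
For every outcome of $c$ and the levels, $\W$ is an $\eta$-tolerant $\gamma$-weak learner for $c$.
\end{lemma}

\begin{proof}
Let $\loss_P(c)\le\eta$ and $T\sim P^{m_0}$, and write $P_x$ for the marginal probability of $x$.
The \emph{correlation} of a hypothesis $h'$ under a distribution or a sample is the average of $y\,h'(x)$.
Each of the following four events has probability at least $19/20$.
\begin{enumerate}
\item $\sum_xn_x^2\le40n$.
Indeed, $\E[n_x^2]\le(nP_x+n^2P_x^2)e^{-nP_x}\le2nP_x$, and Markov's inequality applies.
\item At most $20\eta n$ examples of $T_2$ are mislabeled.
This is again Markov's inequality.
\item At most $40\eta n$ examples of $T_2$ have $x\in B$ and $y\ne\mem(x)$.
Given $x\in B$, the label $\mem(x)$ has the conditional law of $y$ given $x$ under $P$.
So each example of $T_2$ has this property with probability at most $2\eta$, and Markov's inequality applies.
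\item The correlation of the output under $P$ is at least its correlation on $T_2$ minus $\beta/8$.
Given $T_1$, there are at most $4(p+2)$ possible outputs.
By Hoeffding's inequality, the failure probability is at most $4(p+2)e^{-\beta^2n/128}\le1/20$.
\end{enumerate}
With probability at least $4/5$, all four hold.
We show that the output then has correlation at least $\beta/4$ on $T_2$.
By the choice of $b_1$ and $b_2$, it suffices that the examples inside $B$, or those outside $B$, contribute $\beta/4$.

If $|U|<0.9n$, then by event~3 the examples inside $B$ contribute at least $0.1-80\eta\ge1/20\ge\beta/4$.
Otherwise $T$ is spread, by event~1.
Since $20\eta n<qn/10$, event~2 shows that no checkpoint ends the loop, so some $h_\ell$ is selected.
If $\ell\le p$, the examples in $U$ contribute $\beta s_\ell\ge\beta\theta_\ell\ge\beta/4$.
If $\ell=p+1$, they contribute at least $0.9-40\eta\ge\beta/4$.

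By event~4, the output has correlation at least $\beta/8\ge2\gamma$ under $P$.
Its loss is therefore at most $1/2-\gamma$.
\end{proof}

For $\ell\le p$, let $\W_\ell$ be Algorithm~\ref{alg:weak} with the loop restricted to levels $1,\dots,\ell$.

\begin{lemma}\label{lem:hide}
Fix $c$, a level $\ell\le p$, all levels before $\ell$, and an arbitrary input $T$.
Over the remaining levels, $\Pr[\W(T)\ne\W_\ell(T)]\le e^{-R}$.
\end{lemma}

\begin{proof}
If $T$ is not spread, the two outputs coincide, so assume that it is.
Let $\ell'$ be the first checkpoint strictly after $\ell$, and let $s=\frac1n\sum_{(x,y)\in U}y\,c(x)$.
For $\ell\le k<\ell'$, the quantity $\beta ns_k$ has mean $\beta ns$.
It is a sum of independent terms, one for each point $x$, bounded by $n_x$ in absolute value.
By Hoeffding's inequality and \eqref{eq:params},
\[
  \Pr\Bigl[|s_k-s|\ge\frac1{8K}\Bigr]\le2\exp\Bigl(-\frac{\beta^2n}{5120K^2}\Bigr)\le2e^{-3R}.
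\]

Next, suppose that $s<1/2$.
Then $U$ has $(|U|-sn)/2\ge n/5$ mislabeled examples.
Let $e_x\le n_x$ be the number of them at the point $x$, and let $Y=\sum_xe_x\mathbf 1\{x\in A_{\ell'}\}$.
We have $\E Y\ge qn/5$ and $\sum_xqe_x^2\le40qn$.
Claim~\ref{cl:tail} gives
\[
  \Pr[Y<qn/10]\le e^{-qn/8000}\le e^{-3R}.
\]

With probability at least $1-(2p+1)e^{-3R}\ge1-e^{-R}$, none of these events occurs.
If the loop of $\W$ ends by level $\ell$, then $\W(T)=\W_\ell(T)$.
Otherwise $s_\ell<\theta_\ell$, and hence $s<\theta_\ell+1/(8K)<1/2$.
For $\ell<k<\ell'$, we get $s_k<\theta_\ell+1/(4K)\le\theta_k$, so none of these levels is selected.
The checkpoint $\ell'$ then ends the loop.
Both algorithms are left with $h=1$, and their outputs coincide.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $c$, the levels, the training set $S$, the coins of the booster and a test point $x\sim\D$.
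Reveal $x$ to the booster from the start, which can only help it.
Consider a \emph{hybrid} execution in which the calls of round $\ell$ are answered by $\W_\ell$.
Given $c$, the calls of round $\ell$ in the hybrid are independent of levels $\ell,\dots,p+1$.
By Lemma~\ref{lem:hide} and a union bound, $\W$ gives the same answers to all calls of the hybrid, except with probability $pt\,e^{-R}=1/m$.
In that case the real and hybrid executions are identical.

The prediction in the hybrid is determined by $x$, the coins, the labeled training set, the hypotheses $h_1,\dots,h_p$, and the sets $A_\ell$ with their labels for the checkpoints $\ell\le p$.
There are $\lceil p/K\rceil$ such checkpoints.
With probability at least $\frac12(1-q)^{\lceil p/K\rceil}$, the point $x$ lies outside $S$ and all of these sets.
This event is independent of $c$ and of $h_1,\dots,h_p$.
When it holds, the prediction depends on $c(x)$ only through $h_1(x),\dots,h_p(x)$.
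By Claim~\ref{cl:coin}, the expected loss of the real execution is at least
\[
  \frac18(1-q)^{1+p/K}(1-\beta^2)^p-\frac1m\ \ge\ \frac19e^{-4\beta^2p}-\frac1m .
\]
Here we used $q\le1/25$, $q/K\le\beta^2$, and $1-a\ge e^{-2a}$ for $0\le a\le1/2$.

By averaging, the same bound holds for some fixed $c$ and levels.
By Lemma~\ref{lem:valid}, the corresponding $\W$ is a valid weak learner.
The assumed loss bound therefore gives $e^{-4\beta^2p}\le18m^{-0.01}$.
For $m\ge C$, this implies $p\ge\beta^{-2}\ln(m)/800$.
Finally, $\beta^{-2}=\min\{K/q,\,1/(256\gamma^2)\}$, and
\[
  \frac Kq\ge\frac12\Bigl(\frac n{C_1Rq^2}\Bigr)^{1/3}
  =\Omega\Bigl(\min\Bigl\{\Bigl(\frac{m_0}{\eta^2R}\Bigr)^{1/3},\ \frac{m_0}R\Bigr\}\Bigr).
\]
This proves the first statement.

For boosters whose calls contain only training points, take instead
\[
  q=1,\qquad K=1,\qquad \beta=\max\bigl\{\sqrt{C_1R/n},\ 16\gamma\bigr\}.
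\]
These values satisfy \eqref{eq:params}, so both lemmas still hold.
The checkpoints now inspect $c$ only on training points, whose labels the booster already has.
The prediction in the hybrid is thus determined by $x$, the coins, the labeled training set and $h_1,\dots,h_p$.
The expected loss is at least $\frac18(1-\beta^2)^p-1/m$, which gives
$p=\Omega(\ln m\cdot\min\{\gamma^{-2},m_0/R\})$.
\end{proof}

\end{document}
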